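# Enumeration of Concepts in a Sperner Family Concept Class in the Optimal Number of Rounds of Subconcept Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many *rounds* of subconcept queries are needed to enumerate a Sperner family concept class on $n$ elements, when the number of queries must be polynomial in $n$ and the border size $N$. We determine this number for every collection of concept classes that is closed under projection. It equals the *alternation depth* of the collection if that depth is finite, and otherwise it lies between $\Omega(n/\log n)$ and $O(n)$. We also give an algorithm that needs no prior knowledge and uses $O((a+1)\log^2(2N)\log n)$ rounds, where $a$ is the *alternation dimension* of the target. The linear dependence on $a$ is optimal.

## 1 Introduction

In data mining, one pass over a database can test many patterns for frequency. The cost of enumerating the maximal frequent patterns therefore depends both on the number of tests and on the number of passes into which they can be grouped.

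We consider the abstract form of this task due to Gunopulos et al. [7], in the terminology of Nakamura and Kudo [12]. The target is an unknown Sperner family $\mathcal C$ of subsets, called *concepts*, of an $n$-element set. A *subconcept query* tests whether a given set lies inside some concept. The *border* of $\mathcal C$ consists of the concepts and the minimal sets that lie in no concept, and $N$ denotes its size. An algorithm that is correct for all targets must query the whole border [10].

Algorithm ALL_MSS [7] needs only $O(nN)$ queries, but it finds the concepts one after another. The levelwise algorithm [10] needs at most $n+1$ rounds, but it queries every subset of every concept. The algorithm of [12] works in $d_{\mathcal C}+1$ stages and examines up to about $n^{d_{\mathcal C}+1}$ sets, where $d_{\mathcal C}$ is the VC dimension of the intersection closure of $\mathcal C$. This leaves open which property of a class forces many stages.

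In this paper, we show that the only obstruction is a nested formula
$$\textstyle\bigvee L_1\vee\bigl(\bigwedge L_2\wedge(\bigvee L_3\vee\cdots)\bigr)$$
that arises from the target when elements are fixed or identified. Such formulas give two measures, the *alternation dimension* $a_{\mathcal C}$ of a class and the *alternation depth* of a collection of classes. We have $a_{\mathcal C}\le 2d_{\mathcal C}+2$, and $a_{\mathcal C}$ can be 2 when $d_{\mathcal C}=n-1$.

Our main result, Theorem 17, classifies all projection-closed collections. If the depth is a finite number $k$, then $k$ rounds suffice with polynomially many queries, while $k-1$ rounds require exponentially many. If the depth is infinite, then nearly $n$ rounds are needed, and $O(n)$ suffice. For an arbitrary target, Theorem 15 achieves a number of rounds that is linear in $a_{\mathcal C}$ up to a polylogarithmic factor. These results count queries and rounds only, and the computation between rounds uses exhaustive search. When rounds are not restricted, the same method gives polynomial running time for bounded $a_{\mathcal C}$ (Theorem 19).

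The earlier work on rounds known to us treats particular classes. Bshouty and Cleve [5] proved upper and lower bounds for learning several classes of formulas in parallel, and our lower bound is a hidden-prefix argument of the kind standard in that area. Angluin and Chen [2] learn uniform hypergraphs in few rounds, and Abasi et al. [1] learn hypergraphs of bounded rank in one round. Karp et al. [8] study the rounds needed to find one maximal set. Our upper bounds use the short-certificate observation of Fredman and Khachiyan [6], the counting argument of Occam's razor [4], and the general idea of containers [3, 13]. All proofs needed for the main result are given below.

## 2 Preliminary

Let $X$ be a set of $n\ge2$ elements. Logarithms are to base 2. For $Y\subseteq X$, the *value* $Y(x)$ is 1 if $x\in Y$ and 0 otherwise.

For a Sperner family $\mathcal C$ on $X$, possibly empty, let $f(Y)=0$ if $Y$ is contained in a member of $\mathcal C$, and let $f(Y)=1$ otherwise. This is a bijection between Sperner families and monotone Boolean functions, and we identify $\mathcal C$ with $f$. The concepts are the maximal sets with $f=0$. The minimal sets with $f=1$ form $\mathrm{Tr}(\overline{\mathcal C})$, the transversal hypergraph of the complements of the concepts. Thus $N=|\mathcal C|+|\mathrm{Tr}(\overline{\mathcal C})|$.

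A subconcept query reveals one value of $f$. A *round* is a set of queries chosen using only the answers of earlier rounds.

**Problem 1** *Find all concepts of an unknown Sperner family with a number of subconcept queries polynomial in $n$ and $N$, in as few rounds as possible.*

A family of sets on which $f$ is known *decides* $Y$ if $Y$ is contained in a member with $f=0$ or contains a member with $f=1$.

An *interval* is a family $Q=[A,B]=\{Y:A\subseteq Y\subseteq B\}$ with $A\subseteq B$. The elements of $B-A$ are *free* in $Q$, and the others are *fixed*. For a set $S$ of free elements and a bit $c$, let $Q(S,c)$ be the member of $Q$ that has value $c$ on $S$ and value $1-c$ on the other free elements.

We call $S$ a *$c$-certificate* of $Q$ if $f(Q(S,c))=c$. By monotonicity, $f$ then equals $c$ on every member of $Q$ that has value $c$ on $S$. The *width* of $f$ is the least $w$ such that every interval has a 0-certificate or a 1-certificate of size at most $w$. These notions also apply to functions defined on an interval. The next proposition is essentially from [6].

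**Proposition 2** *The restriction of $f$ to any interval has border size at most $N$, and the width of $f$ is at most $\log N$.*

**Proof:** Every border member of the restriction to $[A,B]$ has the form $C\cap B$ with $C\in\mathcal C$, or $T\cup A$ with $T\in\mathrm{Tr}(\overline{\mathcal C})$. These members decide the whole interval, so one of them decides at least a fraction $1/N$ of it. Write that member as $Q(S,c)$, where $c$ is its value under $f$. Then $2^{-|S|}\ge1/N$. ■

**Proposition 3** *Suppose that a function has width at most $w$ and that an interval $Q$ has no $c$-certificate of size at most $pw$. Then $Q$ has $p$ pairwise disjoint $(1-c)$-certificates, possibly empty, of size at most $w$.*

**Proof:** Suppose that $S_1,\dots,S_{i-1}$ have been found, where $i\le p$. Fix their elements to $c$. The resulting interval has a certificate $S_i$ of size at most $w$. If $S_i$ were a $c$-certificate, then $S_1\cup\dots\cup S_i$ would be a $c$-certificate of $Q$ of size at most $pw$. So $S_i$ is a $(1-c)$-certificate of the smaller interval. The set that witnesses this is $Q(S_i,1-c)$, so $S_i$ is also a $(1-c)$-certificate of $Q$. ■

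## 3 Complexity of Sperner Family Concept Classes

### 3.1 Alternation Dimension and Alternation Depth

In this subsection, we define the two measures and give a method of bounding them from below.

A *projection* of $f$ is a function obtained by substituting a constant or a variable for each element of $X$. Several elements may receive the same variable, and some variables may be unused. A collection of concept classes, on arbitrary finite domains, is *projection-closed* if it contains all projections of its members. We assume that every collection contains a non-constant function.

A *$k$-level cascade* is given by disjoint sets $L_1,\dots,L_k$ and alternating bits $c_1,\dots,c_k$. A set $Y$ *triggers* level $i$ if $Y(x)=c_i$ for some $x\in L_i$. The cascade outputs $c_i$ for the first triggered level $i$, and outputs $1-c_k$ if no level is triggered. For $c_1=1$, this is the formula displayed in Section 1. The cascade has *fan-in* $b$ if every level has exactly $b$ elements.

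The *alternation dimension* $a_{\mathcal C}$ is the largest $k$ such that some $k$-level cascade of fan-in 1 is a projection of $f$. It is 0 when $f$ is constant, and it is at most $n$.

The *alternation depth* of a projection-closed collection is the supremum of those $k$ such that, for some choice of $c_1$, the collection contains the $k$-level cascades of every fan-in. If there is no such $k$, we define the depth to be 1.

**Proposition 4** *A $k$-level cascade on $X$ has $N\le n+1$ and alternation dimension at most $k+1$.*

**Proof:** Testing the elements one at a time in the order of their levels partitions $2^X$ into at most $n+1$ intervals on which the cascade is constant. An interval is closed under union and intersection, so each of these contains at most one border member.

For the second claim, define a *list* in the same way as a cascade, but with non-empty and possibly overlapping levels, arbitrary bits and an arbitrary default output. A projection of a $k$-level cascade is a list with at most $k$ levels. Suppose that a list computes an $\ell$-level cascade of fan-in 1 with $\ell\ge3$. Only the first variable of this cascade can force the output by itself, so the first level of the list consists of that variable. Giving it its non-triggering value leaves a shorter list that computes an $(\ell-1)$-level cascade. For $\ell=2$, at least one level is needed. By induction, the list has at least $\ell-1$ levels. ■

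**Example 5** *The classes whose transversal hypergraph $\mathrm{Tr}(\overline{\mathcal C})$ has rank at most a constant $r$ form a collection of depth 1. The projections of all $k$-level cascades form a collection of depth exactly $k$. The latter follows from Proposition 4, because a $(k+1)$-level cascade of fan-in 2 has dimension $k+2$.*

A *descent* of length $j$ and fan-in $b$ consists of intervals $Q_0\supseteq\dots\supseteq Q_j$, bits $c_1,\dots,c_j$ and, for each $i\ge1$, a sequence of $b$ $c_i$-certificates of $Q_{i-1}$ with the following two properties.

**Property 1** All elements of these certificates are fixed in $Q_i$.

**Property 2** Their *blocks* are pairwise disjoint, where the block of a certificate is the set of its elements that $Q_i$ fixes to $1-c_i$.

The descent is *alternating* if its bits alternate.

**Proposition 6** *Given a descent, let $h$ be a projection of the restriction of $f$ to $Q_j$, and let $y_{i,l}$ ($i\le j$, $l\le b$) be new variables. Consider the function that outputs $c_i$ for the least $i$ such that some $y_{i,l}$ equals $c_i$, and outputs $h$ if there is no such $i$. This function is a projection of $f$.*

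**Proof:** Certificates from different steps are disjoint by Property 1. Substitute $y_{i,l}$ for the $l$-th block of step $i$. Give the other fixed elements of $Q_j$ their fixed values, and apply to the free elements the substitution that defines $h$.

Suppose that $i$ is least with $y_{i,l}=c_i$ for some $l$. Then the resulting set lies in $Q_{i-1}$. It has value $c_i$ on the block of the $l$-th certificate of step $i$, and the other elements of that certificate received the constant $c_i$. Hence $f$ outputs $c_i$. If there is no such $i$, the set lies in $Q_j$ and the output is $h$. ■

If $f$ is not constant on $Q_j$, then $h$ can be either constant or a single variable. In that case, an alternating descent of length $j$ shows that $a_{\mathcal C}\ge j+1$.

### 3.2 Relation to the VC Dimension and the Width

**Proposition 7** *For every non-empty $\mathcal C$, we have $a_{\mathcal C}\le2d_{\mathcal C}+2$.*

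**Proof:** By [12, Corollary 8], every minimal set with $f=1$ has size at most $d_{\mathcal C}+1$. Projections preserve this size bound. In a $k$-level cascade of fan-in 1, the variables of the levels with $c_i=0$, together with the last variable, form a minimal set with output 1. Its size is at least $k/2$. ■

**Remark 8** *There is no converse bound. Let $\mathcal C$ consist of all $(n-1)$-subsets of $X$. Both $d_{\mathcal C}$ and the characteristic dimension of [12] equal $n-1$. However, $f$ is a single conjunction, so $a_{\mathcal C}=2$.*

The following proposition is the reason why finite depth gives polynomial, and not only quasi-polynomial, query bounds.

**Proposition 9** *If $f$ has width at least $2^j$, then every cascade on $j$ variables is a projection of $f$. In particular, the width is less than $2^{a_{\mathcal C}+1}$.*

**Proof:** List the variables of the cascade in the order of their levels, and let $e_i$ be the bit of the level that contains the $i$-th variable. We construct a descent of fan-in 1 with bits $e_1,\dots,e_j$ such that all certificates of $Q_i$ have size at least $2^{j-i}$. A suitable $Q_0$ exists by assumption.

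Given $Q_{i-1}$, take an $e_i$-certificate $S$ of minimum size and a subset $D\subseteq S$ of size $2^{j-i}$. Obtain $Q_i$ by fixing $D$ to $1-e_i$ and $S-D$ to $e_i$.

If $S'$ is an $e_i$-certificate of $Q_i$, then $S'\cup(S-D)$ is an $e_i$-certificate of $Q_{i-1}$. Thus $|S'|\ge|D|$ by the choice of $S$. If $S'$ is a $(1-e_i)$-certificate of $Q_i$, then $S'\cup D$ is a $(1-e_i)$-certificate of $Q_{i-1}$. Thus $|S'|\ge2^{j-i+1}-|D|$. Both bounds equal $2^{j-i}$.

Finally, $Q_j$ has no empty certificate, so $f$ takes both values on it. Apply Proposition 6 with $h$ equal to the default output of the cascade. ■

## 4 Enumeration Algorithms

### 4.1 Algorithm EnumInRounds

In this subsection, we show that $k$ rounds suffice for a collection of depth $k$.

Algorithm EnumInRounds, shown in Figure 1, explores a tree of intervals whose root $[\emptyset,X]$ has level 0. It has integer parameters $w,b\ge1$. Put
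$$t=b(b+1)w,\qquad R=(2t+1)w.$$

The *batch* of an interval $Q$ consists of all sets $Q(S,c)$ with $|S|\le R$ and $c\in\{0,1\}$. A *model* for $Q$ is a monotone function $g$ on $Q$ that has width at most $w$ and agrees with $f$ on the batch. We choose a model with the smallest border, breaking ties by a fixed rule. Note that $f$ and $g$ have the same certificates of $Q$ of size at most $R$.

A *container* is formed as follows. Choose a bit $e$ and a sequence $E_0,\dots,E_{2t}$ of border members of $g$ with $g(E_i)=e$, repetitions being allowed. Then fix to $e$ every free element of $Q$ that has value $e$ in at least two terms of the sequence.

The *children* of $Q$ are the intervals obtained from a container by fixing at most $t$ further elements in any way. If the model has border size at most $M$, then the batch size and the number of children are bounded, respectively, by
$$\beta=2(n+1)^R,\qquad \kappa=M^{2t+1}(2n+1)^t.\tag{1}$$

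```
EnumInRounds(k, b, w)
output: the target class, provided that it satisfies
        the assumptions in the proof of Theorem 12
1: Nodes ← { [∅, X] }
2: for i = 1 to k do
3:   query the batches of all members of Nodes in one round
4:   choose a model for each member of Nodes
5:   Nodes ← all children of members of Nodes
6: end for
7: give each decided set Y the value implied by the answers
8: give each undecided set Y the value (γ(Y) + k) mod 2
9: output the maximal sets of value 0
```

Figure 1: Algorithm EnumInRounds

In line 8, $\gamma(Y)=1$ if there are $b$ sets of size at most $bw$, all with $f=1$, whose parts outside $Y$ are pairwise disjoint. Otherwise $\gamma(Y)=0$. This bit is known after the first round.

A model may differ greatly from the target. The next lemma shows that its containers are nevertheless valid for the target.

**Lemma 10** *Suppose that $Q$ has a model and that its batch does not decide $Y\in Q$. Let $F$ be a set of at most $t$ free elements, and let $c$ be a bit. Then some child of $Q$ contains $Y$, fixes all elements of $F$, and has no $c$-certificate for $f$ of size at most $t$.*

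**Proof:** All definitions are symmetric under exchanging 0 and 1, so assume that $c=1$. Let $Q=[A,B]$, and let $g$ be the model.

Since $Y$ is undecided, the interval $[A,Y]$ has no 1-certificate for $g$ of size at most $R=(2t+1)w$. By Proposition 3, there are pairwise disjoint sets $T_0,\dots,T_{2t}\subseteq Y-A$ with $g(Y-T_i)=0$. Extend each $Y-T_i$ to a maximal member $E_i$ of $Q$ with $g(E_i)=0$.

Each element of $Y$ is missing from at most one $E_i$. Hence the container of this sequence contains $Y$. Fix those elements of $F$ that are still free to their values in $Y$, and call the resulting child $Q'$.

Let $S$ be a set of at most $t$ free elements of $Q'$, and put $P=Q'(S,1)=A\cup(F\cap Y)\cup S$. The set $P-A$ has at most $2t$ elements, and each of them is missing from at most one $E_i$. Therefore some $E_i$ contains $P$, and $g(P)=0$. Since $P$ belongs to the batch of $Q$, we also have $f(P)=0$. ■

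**Lemma 11** *Let $j\ge1$. Suppose that all nodes of level less than $j$ have models and that their batches do not decide $Y$. Then $f$ has an alternating descent of length $j$ and fan-in $b$, with $c_1=\gamma(Y)$, whose last interval*

*(1) is a node of level $j$ containing $Y$, and*

*(2) has no $c_j$-certificate of size at most $t$.*

**Proof:** We use induction on $j$. Let $j=1$, and suppose first that $\gamma(Y)=1$. The $b$ sets in the definition of $\gamma$ are 1-certificates of the root $Q_0$, and their union $F$ has size at most $b^2w\le t$. Apply Lemma 10 with this $F$ and $c=1$ to obtain $Q_1$. The blocks are the parts of the certificates outside $Y$, so they are pairwise disjoint.

Suppose next that $\gamma(Y)=0$. Every 1-certificate of the root of size at most $bw$ has a non-empty part outside $Y$, because $Y$ is undecided. Take a maximal family of such certificates whose parts outside $Y$ are pairwise disjoint, and let $D$ be the union of these parts. The family has fewer than $b$ members, so $|D|\le b^2w$. By maximality, $Q_0=[\emptyset,X-D]$ has no 1-certificate of size at most $bw$.

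Apply Proposition 3 to the model of the root. It gives $b$ pairwise disjoint 0-certificates of $Q_0$ of size at most $w$. They are also certificates for $f$, because the sets that witness them miss at most $|D|+w\le R$ elements of $X$. Let $F$ be their union together with $D$. Then $|F|\le b^2w+bw=t$. Lemma 10, applied to the root with this $F$ and $c=0$, gives the required $Q_1\subseteq Q_0$.

Now let $j>1$, and take the descent of length $j-1$ given by induction. Its last interval has no $c_{j-1}$-certificate of size at most $bw$. Put $c_j=1-c_{j-1}$. Proposition 3, applied to the model of $Q_{j-1}$, gives $b$ pairwise disjoint $c_j$-certificates of size at most $w$, and these are certificates for $f$. Apply Lemma 10 with $F$ equal to their union and $c=c_j$. ■

**Theorem 12** *Let $\mathfrak F$ be a projection-closed collection of finite alternation depth $k$. There are constants $b$ and $w$ such that EnumInRounds enumerates every member of $\mathfrak F$ in $k$ rounds with a number of queries polynomial in $n$ and $N$. The algorithm need not know $N$.*

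**Proof:** Choose $b$ such that neither of the two $(k+1)$-level cascades of fan-in $b$ belongs to $\mathfrak F$, and put $w=2^{(k+1)b}$. By Proposition 9, the target has width less than $w$. Its restriction to any interval is therefore a model, so all chosen models have border size at most $N$. By (1) with $M=N$, the number of queries is at most $k\beta\kappa^{k-1}$.

Line 7 is correct by monotonicity. Let $Y$ be undecided after $k$ rounds, and take the descent of Lemma 11 with $j=k$. We claim that $f$ equals $1-c_k$ throughout $Q_k$.

Otherwise, $Q_k$ has a minimal $c_k$-certificate $S$, and $|S|>t\ge b$. Fix the free elements outside $S$ to $1-c_k$, and fix all but $b$ elements of $S$ to $c_k$. By the minimality of $S$, the resulting function $h$ outputs $c_k$ exactly when all $b$ remaining variables equal $c_k$. Thus $h$ is a one-level cascade of fan-in $b$ with bit $1-c_k$. Proposition 6 now gives a $(k+1)$-level cascade of fan-in $b$ in $\mathfrak F$, contrary to the choice of $b$.

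Since $Y\in Q_k$, we obtain $f(Y)=1-c_k\equiv\gamma(Y)+k\pmod2$. So line 8 is also correct. ■

### 4.2 Algorithm EnumByMerging

The degree of the polynomial in Theorem 12 depends on the collection. In this subsection, we obtain a single polynomial for all targets by deciding large batches without querying all their members.

**Lemma 13** *Let $M\ge2$ be an integer and $\mu$ a probability distribution on $2^X$. There is a deterministic procedure $\mathrm{Merge}(M,\mu)$ that uses $O(\log n)$ rounds and $O(M^2n^4\log n)$ queries. It either correctly reports that $N>M$, or leaves undecided only a family of measure at most $1/(2n)$.*

**Proof:** Call a sequence of $2M$ sets, each labelled 0 or 1, a *record*. A record *covers* $Y$ if $Y$ is contained in a member labelled 0 or contains a member labelled 1. It is *bad* if the uncovered sets have measure greater than $1/(2n)$.

Put $s=4Mn(n+1)$. There are $2^{2M(n+1)}$ records, and a bad record covers $s$ independent samples from $\mu$ with probability at most $e^{-2M(n+1)}$. Hence there is a sequence of $s$ sets that no bad record covers entirely. Choose such a sequence and query its members.

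Now repeat the following round $\lceil\log(s/M)\rceil$ times. Query the union of every pair of current sets with $f=0$, and the intersection of every pair with $f=1$. Call a pair *compatible* if the answer equals the common value of $f$ on its two sets. Take a maximal matching of compatible pairs, and replace each matched pair by its union or intersection, respectively. The current sets always cover the original sequence.

Two sets contained in the same concept are compatible, and so are two sets that contain the same member of $\mathrm{Tr}(\overline{\mathcal C})$. Thus at most $N$ sets are unmatched, and one round reduces $p$ sets to at most $(p+N)/2$. At the end, at most $N+M$ sets remain.

If more than $2M$ remain, report that $N>M$. Otherwise, the remaining sets, repeated if necessary, form a correctly labelled record that covers the sequence. This record is not bad. ■

**Corollary 14** *Every Sperner family can be enumerated with polynomially many queries in $O(n)$ rounds.*

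**Proof:** Start with $M=2$, and square $M$ whenever $N>M$ is reported. Call Merge repeatedly with the uniform distribution on the undecided sets. There are $O(n/\log n)$ successful calls. Since $N\le2^n$, there are $O(\log n)$ unsuccessful calls. Throughout, $M\le\max(2,N^2)$. ■

To obtain fewer rounds, we take the distribution from the tree of Section 4.1, truncated at level $n$, with $b=1$ and $w=\log M$. A node is *complete* if its whole batch is decided. Its model and its children can then be computed. A node is *open* if it is not complete but all its proper ancestors are.

Let $W=4n\beta\kappa$, with $\beta$ and $\kappa$ as in (1). Each open node of level $i$ gives weight $W^{-i}$ to each undecided set in its batch. The algorithm is shown in Figure 2.

```
EnumByMerging
output: the target class
 1: for M = 2, 4, 16, 256, ... do
 2:   repeat
 3:     generate the children of all complete nodes of level < n
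 4:     if a complete node has no model of border size ≤ M,
          go to the next M
 5:     if every set is decided, output the concepts and stop
 6:     μ ← the normalized weights given by the open nodes
 7:     run Merge(M, μ)
 8:     if it reports N > M, go to the next M
 9:   end repeat
10: end for
```

Figure 2: Algorithm EnumByMerging

**Theorem 15** *EnumByMerging enumerates every Sperner family $\mathcal C$ in $O((a_{\mathcal C}+1)\log^2(2N)\log n)$ rounds. Its number of queries is bounded by a fixed polynomial in $n$ and $N$.*

**Proof:** The algorithm stops only when all sets are decided, so its output is correct. Put $a=a_{\mathcal C}$, fix $M$, and let $\Phi$ be the total weight. Initially $\Phi\le\beta$.

First, we show that $\Phi\ge W^{-a}$ whenever line 6 is reached. Otherwise, all nodes of level at most $a$ are complete and have models, while some set $Y$ is undecided. If $a=0$, then $f$ is constant and the batch of the root decides $Y$, a contradiction. If $a\ge1$, Lemma 11 gives an alternating descent of length $a$ that ends in a complete node containing $Y$. The least and greatest members of this node belong to its batch and do not decide $Y$. Hence $f$ is not constant on the node. Proposition 6 gives $a_{\mathcal C}\ge a+1$, again a contradiction.

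Next, consider a successful call of Merge. After it, the previously open nodes contribute at most $\Phi/(2n)$. Every newly open node is a proper descendant of a previously open node. A previously open node of level $i$ contributed at least $W^{-i}$, and all its proper descendants together contribute at most
$$W^{-i}\beta\sum_{j\ge1}(\kappa/W)^j\le\frac{W^{-i}}{2n}.$$
So the new total weight is at most $\Phi/n$.

By (1), $\log W=O(\log^2M\log n)$. The number of calls for this $M$ is therefore at most
$$1+\frac{\log(\beta W^a)}{\log n}=O((a+1)\log^2M).$$

Once $M\ge N$, neither line 4 nor line 8 leaves the loop, by Proposition 2 and Lemma 13. Hence $M\le\max(2,N^2)$ throughout. The values of $\log^2M$ grow geometrically, and both bounds follow from Lemma 13. ■

### 4.3 Optimality of the Algorithms

**Lemma 16** *Let $b\ge2$ and $n\ge kb$, and fix the bit $c_1$. Suppose that a randomized algorithm identifies each $k$-level cascade on $X$ with first bit $c_1$, with probability at least $1/2$. If it uses $r$ rounds of at most $q$ queries each, then*
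$$r\ge\frac{kb-2}{b+\log(qk)}.$$

**Proof:** Choose disjoint $b$-element sets $X_1,\dots,X_k\subseteq X$. All other elements will be irrelevant, and we ignore them.

For $Z\subseteq X_1\cup\dots\cup X_k$, define a cascade $f_Z$ as follows. Put $x\in X_i$ into $L_i$ if $Z(x)\ne c_i$. Otherwise, put it into $L_{i+1}$, or leave it unused if $i=k$. Then $Z$ triggers no level, so $f_Z(Z)=1-c_k$.

For $Y\ne Z$, let $X_i$ be the first part on which $Y$ and $Z$ differ. If $Y$ has value $c_i$ on some element of $X_i$ where they differ, then $f_Z(Y)=c_i$. Otherwise $f_Z(Y)=1-c_i$. In particular, the answer depends only on $Y$ and on the first $i$ parts of $Z$.

We use only those $Z$ that take both values on $X_k$. There are at least $2^{kb-1}$ of them, and they define distinct functions. To see this, let $Z$ and $Z'$ first differ on $X_i$, and assume without loss of generality that $Z'(x)=c_i\ne Z(x)$ for some $x\in X_i$. Let $Y$ agree with $Z'$ on the first $i$ parts and have value $1-c_i$ on the later parts. Then $f_Z(Y)=c_i$. On the other hand, $f_{Z'}(Y)=1-c_i$. This is the default output if $i=k$. If $i<k$, it holds because $Y\ne Z'$ and $Y$ has value $1-c_i$ wherever they differ.

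By averaging, some fixed choice of the random bits succeeds on at least $2^{kb-2}$ of these functions. In each round, consider a query that agrees with $Z$ on the largest number of initial parts. Let $X_i$ be the first part on which it differs from $Z$, with $i=k$ if there is none. This query, the index $i$ and the set $Z\cap X_i$ determine the first $i$ parts of $Z$, and hence all answers of the round.

So each round has at most $qk2^b$ possible outcomes. Consequently $(qk2^b)^r\ge2^{kb-2}$. ■

**Theorem 17** *Let $\mathfrak F$ be a projection-closed collection of Sperner family concept classes.*

*(1) If $\mathfrak F$ has finite alternation depth $k$, then the least number of rounds in which its members can be enumerated with polynomially many queries is exactly $k$. For $k\ge2$, enumeration in $k-1$ rounds requires $2^{\Omega(n)}$ queries.*

*(2) If $\mathfrak F$ has infinite alternation depth, then enumeration with polynomially many queries requires $\Omega(n/\log n)$ rounds, and $O(n)$ rounds suffice.*

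*The upper bounds are deterministic. The lower bounds hold for randomized algorithms, even on targets with $N\le n+1$.*

**Proof:** The upper bounds are Theorem 12 and Corollary 14. At least one round is always needed, because $\mathfrak F$ contains every function that equals a single variable.

If $\mathfrak F$ contains the $k$-level cascades of every fan-in for some $c_1$, then by projection it contains all $k$-level cascades on $X$ with that first bit. They have $N\le n+1$ by Proposition 4.

For (1), apply Lemma 16 with $b=\lfloor n/k\rfloor$ and $r=k-1$. It gives $\log(qk)\ge(b-2)/(k-1)$. For (2), apply it with $b=2$, $k=\lfloor n/2\rfloor$ and $q=n^{O(1)}$. ■

**Remark 18** *Let $2\le k\le n/\log n$ and $b=\lfloor n/k\rfloor$. Lemma 16 and Proposition 4 show that, with polynomially many queries, $\Omega(k)$ rounds are needed on targets with $a_{\mathcal C}\le k+1$. Thus Theorem 15 is optimal, as a function of the alternation dimension, up to its polylogarithmic factor.*

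### 4.4 Relation to Algorithm ALL_MSS

The computational step of ALL_MSS is to find a set that the known border members do not decide. Such a set yields a new border member after at most $n+1$ queries. In general, this step includes hypergraph dualization, which has no polynomial-time algorithm under the Exponential Time Hypothesis [9]. Dualization is tractable for hypergraphs of bounded VC dimension [11]. We show that bounded alternation dimension also suffices, because the known border members can replace the models.

**Theorem 19** *Fix $a$. For targets with $a_{\mathcal C}\le a$, a new border member can be found, or the known part shown to be the whole border, in time polynomial in $n$ and the number of known members. In particular, the concepts can be enumerated in time polynomial in $n$ and $N$.*

**Proof:** Take $b=1$ and $w=2^{a+1}$. Build levels $0,\dots,a$ of the tree of Section 4.1 with one change. At a node $[A,B]$, form the containers from the sets $C\cap B$, for known concepts $C\supseteq A$, and from the sets $T\cup A$, for known minimal transversals $T\subseteq B$. This takes polynomial time. In this proof, "decided" refers to the known border members. It suffices to show that if all batches are decided, then every set is decided.

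Suppose otherwise. We construct an alternating descent of fan-in 1 whose intervals are nodes that contain undecided sets. By Proposition 9, the root has a certificate of size at most $w$. Let $c_1$ be its bit.

Suppose that $Q_{i-1}=[A,B]$ has a $c_i$-certificate $S$ of size at most $w$. By symmetry, assume that $c_i=1$. Let $Y$ be a minimal undecided member of $Q_{i-1}$. It is not in the batch, so $Y-A$ contains distinct elements $x_0,\dots,x_{2t}$. Each $Y-\{x_l\}$ is decided. It must lie in a known concept, since otherwise $Y$ would be decided.

The container formed from these $2t+1$ concepts contains $Y$. Fix $S$ to its values in $Y$ to obtain $Q_i$. As in the proof of Lemma 10, every set $Q_i(S',1)$ with $|S'|\le t$ lies in one of these concepts. So $Q_i$ has no 1-certificate of size at most $t$. It therefore has a 0-certificate of size at most $w$, and the construction continues.

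The node $Q_a$ contains an undecided set, while its least and greatest members are decided. Hence $f$ is not constant on $Q_a$. Proposition 6 gives $a_{\mathcal C}\ge a+1$, a contradiction. ■

**Remark 20** *Two questions remain open. We do not know whether the $k$ rounds of Theorem 17 and the polynomial time of Theorem 19 can be achieved by one algorithm. We also do not know whether the polylogarithmic factor in Theorem 15 can be removed.*
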